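# Undecidability of optimality in planar shape optimizations with polynomial data

Claude

*Autonomous unpublished manuscript*

This paper shows that no algorithmically verifiable sufficient condition recognizes all optimal domains, even in the plane and for integrals of a polynomial in the position and the torsion function. For each recursively enumerable set and each finite $m\ge6$, a sequence of such costs is constructed. For all of them the unit disk is stationary and has the same positive, non-coercive second variation. If the index of the cost belongs to the set, the disk is not a local minimum in the $C^m$ topology. Otherwise it is the only minimizer among all bounded simply connected domains. The problem may be unconstrained, or constrained by an area with a suitable polynomial weight.

## 1. Introduction

Our aim is to establish a limit on sufficient conditions for optimality in shape optimization. Fujii (1994) considered the minimization of $\int_\Omega g(x,u)\,dx$ over planar domains, where $u$ solves a Dirichlet problem and $\int_\Omega h\,dx$ is prescribed. His Theorem 3.1 asserts that a stationary domain with positive second variation is a strict local minimum for a $W^{4,p}$ distance. The outlined proof passes to a limit of normalized boundary displacements, and it does not exclude that this limit vanishes.

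Later work has relied on coercivity. Eppler (2000) formulated coercivity conditions for domain and boundary integrals. Dambrine and Pierre (2000) treated the discrepancy between the norm of coercivity and the norm of differentiability. Dambrine and Lamboley (2019) gave general hypotheses under which positivity implies local minimality. They verified these for the Dirichlet energy and the first eigenvalue in $W^{2,p}$ neighborhoods, and gave counterexamples involving nonsmooth perturbations.

One may hope to settle the non-coercive cases by finer conditions, at least for polynomial data. In finite dimensions this is possible: local minimality for a polynomial is hard to test, Murty, Kabadi (1987), but it is decidable, Tarski (1951). We prove that for shapes it is impossible. We keep the state equation and the disk of Fujii's example, and use a polynomial cost and a polynomial weight $h$. His conditions hold for every cost in our family, yet the costs for which his conclusion holds cannot be enumerated by an algorithm. Thus his theorem fails as stated, and every verifiable correction must miss some problems in which the disk is the unique minimizer among bounded simply connected domains.

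The reduction is from Hilbert's tenth problem. Detecting integers by the zeros of the sine goes back to Richardson (1968), and Chebyshev polynomials were used for a similar purpose by Denef (1978). Korda (2026) recently proved that Lyapunov stability of polynomial vector fields is undecidable. The difficulty in our setting is that there is only one unknown function, which is harmonic, and the cost contains none of its derivatives. We store many unknowns in the envelopes of fast boundary oscillations, as in the theory of amplitude equations, Newell, Whitehead (1969).

Section 2 formulates the problem. Section 3 encodes a Diophantine equation in an energy on the line. Sections 4 and 5 transfer this energy to the half-plane and then to domains. Section 6 gives the main theorem and an example.

## 2. Problem formulation

We identify $\mathbf R^2$ with $\mathbf C$. Let $D$ be the unit disk and $\Gamma=\partial D$. On a bounded simply connected domain $\Omega$, the problem

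$$\Delta u=-1\quad(x\in\Omega),\qquad u=0\quad(x\in\partial\Omega)$$

has a unique solution in $C(\overline\Omega)$. On $D$ it is $u_0=(1-|x|^2)/4$. We minimize

$$J(\Omega)=\int_\Omega g(x,u(x))\,dx,$$

with or without the constraint

$$\int_\Omega h\,dx=\int_Dh\,dx,\qquad h(x)=|x-1|^{2H}.\tag{1}$$

Every $g$ below is a polynomial divisible by $(u-u_0)^2$. Hence $J(D)=0$, the adjoint state on $D$ vanishes, and Fujii's stationarity condition (52) holds with multiplier zero. The second variation for a normal displacement $\rho$ reduces to

$$\delta^{(2)}J(\rho)=\frac12\int_D\frac{\partial^2g}{\partial u^2}(x,u_0)\,\phi^2\,dx,\tag{2}$$

where $\phi$ is harmonic in $D$ and $\phi=\rho/2$ on $\Gamma$. His condition (53) holds if (2) is positive for all nonzero $\rho\in C^3(\Gamma)$. Note that $C^6$ convergence of boundaries implies convergence in his distance.

We use two published results.

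* **Diophantine representation**, Matiyasevich (1993). For a recursively enumerable set $\mathcal S$ of positive integers there is an integer polynomial $P(\nu,a_1,\dots,a_d)$ such that a positive integer $\nu$ lies in $\mathcal S$ if and only if $P(\nu,\cdot)$ has an integer zero.
* **Beurling's projection theorem**, Garnett, Marshall (2005), Chapter III, in the following form. Let a compact set $E\subset\overline B(z,2r)\setminus\{z\}$ meet every circle with center $z$ and radius in $[r,2r]$. Then the harmonic measure of $E$ at $z$ in $B(z,2r)\setminus E$ is at least an absolute constant $c_0>0$.

Fix $\mathcal S$, $P$ and an integer $m\ge6$. Writing each unknown as a difference, we may assume that for $\nu\in\mathcal S$ there is a zero in positive integers. Adding unused unknowns, we may assume $d\ge m$. Put $\ell_0=\deg P$. We call a parameter $t$ *good* if $t=0$ or $t=1/\nu$ with $\nu\notin\mathcal S$, and *bad* if $t=1/\nu$ with $\nu\in\mathcal S$.

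We shall choose large integers in the order

$$\ell_1,\ \ell_2,\ \ell_3,\ q,\ \ell_4,\ K,\ M,\ N_1,\ N_2,\ H,\ R_0 .$$

None depends on $t$. Throughout, $R\ge R_0$. The letter $\gamma$ denotes an exponent that may change from line to line. Whenever an integer of the list is required to be large compared with $\gamma$, that $\gamma$ depends only on $P$, $m$ and the earlier integers. Constants $c,C>0$ are independent of $R$, $R_0$ and $t$. The exception is in statements about a fixed bad $t$, where $R\to\infty$ and constants may depend on all other data.

## 3. An energy on the line

Let $n=2d+1$. For $A=(X,B_1,\dots,B_d,Z_1,\dots,Z_d):\mathbf R\to\mathbf C^n$, put $S_j=XZ_j$ and

$$E_1=|X''+X|^2+\sum_j|B_j'|^2,\qquad E_2=(\operatorname{Im}\overline XX')^2+\sum_j\big|S_j''+|B_j|^4S_j\big|^2 .$$

If both vanish, $X$ has zeros spaced by $\pi$, and $S_j$ inherits them. So a nonzero $S_j$ forces $|B_j|^2$ to be an integer.

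Only squares of monomials and of their derivatives can be transferred to the shape problem. We therefore introduce

$$
\begin{aligned}
\mathcal L_0&=t^{2\ell_0+1}\big(2P(1/t,|B_1|^2,\dots,|B_d|^2)^2-1\big)\,|X^2Z_1\cdots Z_d|^2,\\
\mathcal L_1&=|X''|^2-2|X'|^2+|X|^2+\sum_j|B_j'|^2,\\
\mathcal L_2&=\tfrac38|(X^2)'|^2-\tfrac12|X^2|^2+\sum_j\big(|S_j''|^2-2|(B_j^2S_j)'|^2+|B_j^4S_j|^2\big).
\end{aligned}
$$

Here $\mathcal L_0$ is a polynomial in $t$ that vanishes at $t=0$. Set

$$\mathcal L=R\mathcal L_0+R^{\ell_1}\mathcal L_2+R^{\ell_2}\mathcal L_1+|A|^2
=\sum_{1\le|\alpha|\le n_0}\sum_{k=0}^2c_{\alpha k}\,|(A^\alpha)^{(k)}|^2 .$$

The $c_{\alpha k}$ belong to $\mathbf Q[t,R]$, and they depend on $t$ only when $|\alpha|\ge d+2$.

**LEMMA 3.1**

*(a) If $t$ is good and $A$ is a Schwartz function with $|A|,|A'|\le R^3$, then $\int\mathcal L\,ds\ge\frac12\int|A|^2ds$.*

*(b) If $t$ is bad, there is a $2\pi$-periodic trigonometric polynomial $A$, independent of $R$, for which the mean of $\mathcal L$ is at most $-cR$ for large $R$.*

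PROOF. (a) Integration by parts gives $\int\mathcal L_1=\int E_1$ and

$$\int(\operatorname{Im}\overline XX')^2=\int\Big(\tfrac38|(X^2)'|^2-\tfrac12|X|^4+\tfrac12|X|^2\operatorname{Re}\big(\overline X(X''+X)\big)\Big).$$

Moreover, $\int|B_j|^4\operatorname{Re}(\overline{S_j}S_j'')$ differs from $-\int|(B_j^2S_j)'|^2$ by at most $R^\gamma\int|A||B_j'|$. Hence

$$\Big|\int\mathcal L_2-\int E_2\Big|\le R^\gamma\int|A|E_1^{1/2}.\tag{3}$$

We claim that, for every $s_0$,

$$\mathcal L_0(s_0)\ge-R^\gamma\delta^2,\qquad\text{where }\delta^2=\int_{s_0}^{s_0+2\pi}(E_1+E_2)\,ds.\tag{4}$$

We may take $s_0=0$ and suppose $\mathcal L_0(0)<0$. Put $a_j=|B_j(0)|^2$. Then $|P(1/t,a)|<2^{-1/2}$, whereas $|P|\ge1$ at the nearest integer point. By the mean value theorem, some $j$ satisfies

$$|\sin\pi a_j|\ge t^{\ell_0}R^{-\gamma}.\tag{5}$$

Let $X_*=c_+e^{is}+c_-e^{-is}$ have the same Cauchy data at $0$ as $X$. Let $S_*$ solve $S_*''+a_j^2S_*=0$ with the Cauchy data of $S_j$. On $[0,2\pi]$ we have $\big||B_j|^4-a_j^2\big|\le R^\gamma\delta$, so Duhamel's formula gives

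$$|X-X_*|+|X'-X_*'|+|S_j-S_*|\le R^\gamma\delta .$$

Since $\operatorname{Im}\overline{X_*}X_*'=|c_+|^2-|c_-|^2$, it follows that $\big||c_+|^2-|c_-|^2\big|\le R^\gamma\delta$.

The function $|X_*|$ takes its minimum $\big||c_+|-|c_-|\big|$ at two points $s_1,s_1+\pi\in[0,2\pi]$. Also $|X(0)|\le|c_+|+|c_-|$. At both points we therefore have $|X(0)X_*|\le R^\gamma\delta$ and, because $S_j=XZ_j$, also $|X(0)S_*|\le R^\gamma\delta$. Now use the identity

$$S_*(0)\sin\pi a_j=S_*(s_1)\sin\big(a_j(s_1+\pi)\big)-S_*(s_1+\pi)\sin(a_js_1).$$

With (5), it gives $t^{\ell_0}|X(0)^2Z_j(0)|\le R^\gamma\delta$. This proves (4).

Integrate (4) and choose $\ell_1$ so that $R\int\mathcal L_0\ge-R^{\ell_1}\int(E_1+E_2)$. By (3),

$$\int\mathcal L\ge(R^{\ell_2}-R^{\ell_1})\int E_1-R^\gamma\int|A|E_1^{1/2}+\int|A|^2 .$$

Young's inequality gives (a) for large $\ell_2$.

(b) Let $a$ be a zero of $P(1/t,\cdot)$ in positive integers. Take

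$$X=\sin s,\qquad B_j=\sqrt{a_j},\qquad Z_j=\frac{\sin a_js}{\sin s}.$$

The means of $\mathcal L_1$ and $\mathcal L_2$ vanish, and the mean of $\mathcal L_0$ is negative. ■

## 4. An energy on the half-plane

Write $z=s+iy$. Put $\epsilon=R^{-\ell_3}$ and $\lambda_j=(2n_0+1)^j$ for $1\le j\le n$. The integers $\lambda\cdot\beta$ are distinct for multi-indices with $|\beta|\le2n_0$.

For a polynomial $b$, let $\tilde b(\xi)=\int_0^\infty b(y)e^{-2\xi y}dy$. Every polynomial in $1/\xi$ without constant term has this form. By Hermite interpolation we can thus choose $b_{\alpha k}\in\mathbf Q[y]$ with

$$\frac{(2|\beta|)!}{(\beta!)^2}\,\tilde b_{\alpha k}(\lambda\cdot\beta+\zeta)=\delta_{\alpha\beta}\,\zeta^{2k}+O(|\zeta|^5)\qquad(|\beta|=|\alpha|,\ |\zeta|\le1).\tag{6}$$

Define $W\in\mathbf Q[y]$ by

$$2\xi\,\tilde W(\xi)=\prod_j(1-\lambda_j/\xi)^{2q}.$$

Then $W(0)=1$, the degree of $W$ is $2nq$, and its coefficients alternate in sign. Therefore

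$$W(y)\ge c(1+|y|)^{2nq}\quad\text{outside a compact subinterval of }(0,\infty).\tag{7}$$

Set

$$G_1(y,v)=\sum_{\alpha,k}c_{\alpha k}\,\epsilon^{-2k}b_{\alpha k}(y)\,v^{2|\alpha|},\qquad G_0=G_1+\epsilon^{-2q}W(y)v^2+v^2 .$$

These polynomials belong to $\mathbf Q[t,R,y,v]$ and are divisible by $v^2$. To a function $A$ with bounded spectrum we associate

$$F_A(z)=\sum_jA_j(\epsilon z)e^{i\lambda_jz}.$$

**LEMMA 4.1**

*(a) $G_0(y,v)\ge0$ if $y\notin[2/R,R/2]$ and $|v|\le\max(R,|y|)$.*

*(b) Let $t$ be good, and let $v$ be the Poisson integral of a real $\psi\in C_c^\infty(\mathbf R)$ with $|\psi|\le R$. Then $\int_{\mathbf R}\int_0^RG_0(y,v)\,dy\,ds\ge0$.*

*(c) Let $t$ be bad, let $A$ be as in Lemma 3.1(b), and put $v_*=2\operatorname{Re}F_A$. For large integers $R$, the mean of $\int_0^RG_0(y,v_*)\,dy$ over the period $2\pi/\epsilon$ is at most $-cR$.*

PROOF. (a) In this range $|G_1|\le R^\gamma(1+|y|)^\gamma v^2$, with $\gamma$ independent of $q$. Use (7) and take $q>\gamma$.

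(b) Choose an even smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Apply the Fourier multiplier $\chi((\xi-\lambda_j)/(R\epsilon))$ to $\psi$, and write the result as

$$f_j(s)=A_j(\epsilon s)e^{i\lambda_js}.$$

Then $A$ is a Schwartz function with spectrum in $[-2R,2R]$, and $|A|\le CR$, $|A'|\le CR^2$. Put $v^\flat=2\operatorname{Re}F_A$, so that $|v^\flat|\le CR$ for $y\ge0$.

Expand $(v^\flat)^{2l}$, $l\le n_0$, into the products $f^\beta\overline{f^{\beta'}}$. For fixed $y$, the spectrum of such a product lies within $4n_0R\epsilon<1$ of the integer $\lambda\cdot(\beta-\beta')$. Its integral in $s$ thus vanishes unless $\beta=\beta'$. Plancherel's theorem gives

$$\epsilon\iint_{y>0}b(y)(v^\flat)^{2l}=\sum_{|\beta|=l}\frac{(2l)!}{(\beta!)^2}\int\tilde b(\lambda\cdot\beta+\epsilon\zeta)\,|\widehat{A^\beta}(\zeta)|^2\frac{d\zeta}{2\pi}.$$

By (6),

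$$\epsilon\iint_{y>0}G_1(y,v^\flat)=\int\mathcal L\,ds+O(\epsilon R^\gamma)\int|A|^2ds,\tag{8}$$

with $\gamma$ independent of $\ell_3$. Take $\ell_3>\gamma+1$. Since $\|f_j(\cdot+iy)\|_2\le e^{-y}\|f_j\|_2$, the region $y>R$ contributes $O(e^{-R})\int|A|^2$. Lemma 3.1(a) now yields

$$\int_{\mathbf R}\int_0^RG_1(y,v^\flat)\,dy\,ds\ge0.\tag{9}$$

Next consider, for $\xi\ge0$,

$$\mu(\xi)=\int_0^RW(y)e^{-2\xi y}dy\Big/\int_0^Re^{-2\xi y}dy .$$

Choose $y_0$ with $W\ge1$ on $[y_0,\infty)$ and $\int_0^{y_0}(W-1)>0$. By continuity there is $\xi_0>0$, independent of $R$, such that $\mu\ge1$ on $[0,\xi_0]$. For $\xi\ge\xi_0$ we have, uniformly,

$$\mu(\xi)=\prod_j(1-\lambda_j/\xi)^{2q}+O(e^{-\xi_0R}).$$

Thus $\epsilon^{-2q}\mu\ge-\frac12$ everywhere, and $\epsilon^{-2q}\mu\ge cR^{2q}$ wherever $\min_j|\xi-\lambda_j|\ge R\epsilon$. With norms and integrals taken over $\mathbf R\times(0,R)$, Plancherel's theorem gives $\|v^\flat\|\le\|v\|$ and

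$$\epsilon^{-2q}\iint Wv^2\ge cR^{2q}\|v-v^\flat\|^2-\tfrac12\|v\|^2 .$$

On the other hand, with $\gamma$ independent of $q$,

$$\iint|G_1(y,v)-G_1(y,v^\flat)|\le2R^\gamma\|v\|\,\|v-v^\flat\|\le\tfrac12\|v\|^2+2R^{2\gamma}\|v-v^\flat\|^2 .$$

For $q>\gamma$, these two inequalities and (9) prove (b).

(c) The calculation leading to (8) holds for Fourier series, with means in place of integrals in $s$. So the mean of $\int_0^\infty G_1\,dy$ is at most $-cR+O(1)$. For bounded $\zeta$ we have $\tilde W(\lambda_j+\epsilon\zeta)=O(\epsilon^{2q})$. Hence the other two terms of $G_0$ contribute $O(1)$. The region $y>R$ contributes an exponentially small amount. ■

We need a local form of (b). Put $L=R^{\ell_4}$ and $Q=[-4L^2,4L^2]\times[1/L,2L]$.

**LEMMA 4.2** *Let $t$ be good. Let $v$ be harmonic near $Q$, with $|v|\le R$ on $Q$. Let $\tau(s)$ be the tent function with $\tau(0)=1$ and support $[-l_-,l_+]$, where $L^2/2\le l_\pm\le2L^2$. Then*

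$$\int_{\mathbf R}\int_{1/L}^{R+1/L}\tau(s)\,G_0(y,v)\,dy\,ds\ge-R^{-1}\int_Qv^2 .$$

PROOF. Put $v_1(s,y)=v(s,y+1/L)$. For $0<\sigma<1$ let $I_\sigma=\{\tau>\sigma\}$. Choose a smooth cutoff $0\le\eta\le1$ equal to $1$ on $I_\sigma\times[0,R]$. Let it vanish for $y\ge L$ and for $\operatorname{dist}(s,I_\sigma)\ge L$, and let $|\nabla^k\eta|\le CL^{-k}$ for $k=1,2$.

Let $v_2$ be the Poisson integral of the trace of $\eta v_1$, and put $e=\eta v_1-v_2$. Then $e=0$ on $y=0$, and Green's formula gives

$$\int|\nabla e|^2=\int\big(2v_1\nabla\eta\cdot\nabla e+v_1e\,\Delta\eta\big).$$

Since $\|e\|_{L^2(0<y<l)}\le l\|\nabla e\|_2$ for every $l$, we obtain

$$\|\nabla e\|_2\le CL^{-1}\|v\|_{L^2(Q)},\qquad\|e\|_{L^2(0<y<R)}\le CRL^{-1}\|v\|_{L^2(Q)} .$$

Apply Lemma 4.1(b) to $v_2$, and then replace $v_2$ by $\eta v_1$. This gives

$$\int_{I_\sigma}\int_0^RG_0(y,v_1)\ge-R^\gamma L^{-1}\int_Qv^2-R^\gamma\int_{Q\cap\{\operatorname{dist}(s,\partial I_\sigma)\le L\}}v^2 .$$

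Integrate in $\sigma$. A given $s$ is within $L$ of $\partial I_\sigma$ only for a set of $\sigma$ of measure at most $8/L$. Finally, replacing $G_0(y,v_1)$ by $G_0(y+1/L,v_1)$ costs at most $R^\gamma L^{-1}\int_Qv^2$. Each $\gamma$ here is independent of $\ell_4$, so a large $\ell_4$ proves the lemma. ■

## 5. The cost functional

We now let the large parameter depend on the position and tend to infinity at the boundary point $x=1$. With $w=u-u_0$, define

$$\mathcal R=R_0\big(1+|x-1|^{-2}\big),\qquad Y=2\mathcal R^Ku_0,\qquad V=\mathcal R^{N_1}w,$$

$$T=V^2(V^2/\mathcal R)^M,\qquad\omega=|x-1|^{2N_2}\mathcal R^M,$$

and

$$g(t;x,u)=\omega\,\big[G_0(Y,V)+V^2+T\big],\tag{10}$$

where $G_0$ is evaluated at $R=\mathcal R(x)$. For large $N_2$, each of the three terms belongs to $\mathbf Q[t,x_1,x_2,u]$ and is divisible by $w^2$.

Near a point $x_*\in\Gamma\setminus\{1\}$ we use the conformal chart

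$$x=x_*\exp(iR^{-K}z),\qquad R=\mathcal R(x_*),$$

and write $v=R^{N_1}w$ and $\omega_*=\omega(x_*)R^{-2K}$. We have $|x_*-1|\ge R^{-1/2}$. Hence, for $|s|,|y|\le20L^2$,

$$\frac{\mathcal R}R,\quad\frac Yy,\quad\frac Vv,\quad\frac{\omega\,dx}{\omega_*\,ds\,dy}\quad\text{are all }1+O(L^2R^{1-K}).\tag{11}$$

If in addition $|y|,|v|\le2R$, then

$$\omega\,G_0(Y,V)\,dx=\omega_*\big[G_0(y,v)+O(R^{\gamma-K})v^2\big]\,ds\,dy,\tag{12}$$

where $\gamma$ depends only on $G_0$ and $\ell_4$. We take $K>\gamma+1$ and $K>2\ell_4+2$.

**PROPOSITION 5.1** *Let $t$ be good and let $\Omega$ be a bounded simply connected domain. Let $w$ be bounded and continuous on $\Omega\cup D$, harmonic in $\Omega$, and equal to $-u_0$ on $D\setminus\Omega$. Then*

$$\int_\Omega g(t;x,u_0+w)\,dx\ge\frac12\int_\Omega|x-1|^{2N_2}w^2\,dx .$$

PROOF. Put $G_2=G_0(Y,V)+T/2$. Suppose first that $|V|\ge\mathcal R/2$. If $|Y|\le2|V|$, then $|G_0|\le|V|^\gamma$ and $T\ge V^2(|V|/2)^M$, so $G_2\ge0$ for large $M$. If $|Y|>2|V|$, Lemma 4.1(a) gives $G_2\ge0$. Using that lemma again for $|V|<\mathcal R/2$, we conclude that

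$$G_2<0\ \Longrightarrow\ |V|\le\mathcal R/2,\quad2/\mathcal R\le Y\le\mathcal R/2,\quad G_2\ge-\mathcal R^\gamma.\tag{13}$$

Define a mesh by

$$\theta_0=\pi,\qquad\theta_{j+1}=\theta_j+\mathcal R(e^{i\theta_j})^{2\ell_4-K},\qquad\theta_{-j}=2\pi-\theta_j\qquad(j\ge0).$$

The steps are much smaller than $|e^{i\theta_j}-1|$, so the mesh stays in $(0,2\pi)$ and tends to both endpoints. Let $\tau_j(\arg x)$ be its piecewise linear partition of unity. In the chart at $e^{i\theta_j}$, put

$$\Sigma_j=\{\tau_j>0,\ 1/L<y<R+1/L\},\qquad U_j=\{|s|<5L^2,\ 0<y<3L\}.$$

By (11), the mesh spacing in this chart lies between $L^2/2$ and $2L^2$. Thus $\tau_j$ is as in Lemma 4.2, and the $U_j$ have bounded overlap.

A point with $G_2<0$ satisfies $0<1-|x|^2\le\mathcal R^{1-K}$ by (13). If also $\tau_j>0$ there, the point lies in the $j$-th chart and, by (11), in $\Sigma_j$. Therefore

$$\int_\Omega\omega G_2\,dx\ge\sum_j\int_{\Omega\cap\Sigma_j}\tau_j\,\omega G_2\,dx .$$

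We claim that

$$\int_{\Omega\cap\Sigma_j}\tau_j\,\omega G_2\,dx\ge-CR^{-1}\int_{\Omega\cap U_j}\omega(V^2+T)\,dx.\tag{14}$$

We may assume that $G_2<0$ somewhere in $\Omega\cap\Sigma_j$. At that point $|v|\le R$.

*Case 1: $\int_{\Omega\cap U_j}v^{2M+2}\,ds\,dy\ge R^{3M/2}$.* Then $\int_{\Omega\cap U_j}\omega T\,dx\ge c\,\omega_*R^{M/2}$. By (13), the left side of (14) is at least $-\omega_*R^\gamma$, with $\gamma$ independent of $M$. So (14) holds for large $M$.

*Case 2: that integral is less than $R^{3M/2}$.* We show that $Q\subset\Omega$ and $|v|\le R$ on $Q$. Put $r=1/(4L)$, and take $M$ so large that

$$R^{3M/2}\le\pi(r/2)^2R^{2M+2}.$$

The function $v$ is negative on $U_j\setminus\Omega$. Hence $v_+$ is subharmonic in $U_j$ and vanishes off $\Omega$. The mean value inequality on disks of radius $r/2$ gives $v\le R$ on $\overline B(z,2r)$ for every $z\in Q$. Taking $N_1\ge K+\ell_4+3$, we also have

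$$v=-R^{N_1}u_0\le-R^2\quad\text{on }\overline B(z,2r)\setminus\Omega .$$

Let $z\in Q$ and $v(z)\ge-R$, so that $z\in\Omega$. The complement of $\Omega$ is connected and unbounded. If it met $B(z,r)$, it would meet every circle about $z$ with radius in $[r,2r]$. Beurling's theorem, applied to the nonnegative function $R-v$, would then give

$$2R\ge R-v(z)\ge c_0R^2,$$

which is impossible. Thus $B(z,r)\subset\Omega$. The mean value inequality for $|v|$ now gives $|v|\le R$ on $B(z,r/2)$.

Consequently $\{z\in Q:v(z)\ge-R\}$ is nonempty, closed and relatively open, so it equals $Q$. Lemma 4.2 applies, and with (12) it proves (14).

Summing (14), we obtain

$$\int_\Omega\omega G_2\,dx\ge-CR_0^{-1}\int_\Omega\omega(V^2+T)\,dx .$$

Since $g=\omega(G_2+V^2+T/2)$ and $\mathcal R\ge1$, the assertion follows for large $R_0$. ■

We turn to bad parameters.

**PROPOSITION 5.2** *If $t$ is bad, there are domains with analytic boundaries $|x|=1+\rho(\arg x)$ and arbitrarily small $\|\rho\|_{C^m}$ that satisfy (1) and have $J<0$.*

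PROOF. Let $R$ be a large integer, choose $x_*\in\Gamma$ with $\mathcal R(x_*)=R$, and use the chart at $x_*$. Take $F_A$ and $v_*$ from Lemma 4.1(c). Then $|F_A|\le Ce^{-2y}$ for $y\ge-1$.

Let $\hat\kappa\in C_c^\infty(-1,1)$ with $\hat\kappa(0)=1$, and put $\eta(z)=\int_{-L}^L\kappa(z-s')\,ds'$. The entire function $\kappa$ has integral $1$ along each horizontal line. By the Paley–Wiener estimate, for every $k$,

$$|\eta(s+iy)-\mathbf 1_{[-L,L]}(s)|\le C_ke^{|y|}\big(1+\big||s|-L\big|\big)^{-k}.$$

Define

$$w_R(x)=2R^{-N_1}\operatorname{Re}\sum_{l\in\mathbf Z}(\eta F_A)(z+2\pi lR^K).$$

This function is single valued, harmonic and $O(R^{-N_1})$ for $0<|x|<\exp(R^{-K})$. It therefore extends harmonically to the origin. Let

$$\Pi=\{|s|\le L+R,\ -1<y\le R\}.$$

Up to errors smaller than every power of $1/R$, the function $w_R$ vanishes outside $\Pi$ and equals $R^{-N_1}v_*$ for $|s|\le L-R$.

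For $|\sigma|\le R^{-N_1}$ put

$$\Omega_\sigma=\{|x|<1+R^{-K}/2:\ u_0+w_R+\sigma>0\}.$$

Take $N_1>mK$. Interior estimates bound the derivatives of $w_R$ up to order $m$ on this disk by $CR^{mK-N_1}$. By the implicit function theorem, $\partial\Omega_\sigma$ is an analytic curve $|x|=1+\rho_\sigma$, with

$$\|\rho_\sigma\|_{C^m}\le CR^{mK-N_1},\qquad|\rho_\sigma|\le CR^{-N_1},\qquad\partial_\sigma\rho_\sigma\ge1 .$$

The state on $\Omega_\sigma$ is exactly $u_0+w_R+\sigma$.

On $\Pi$ we have $h=O(R^{-H})$, and elsewhere $\rho_0$ is smaller than every power of $1/R$. So $\Omega_0$ violates (1) by $O(R^{-H})$. Moreover $\partial_\sigma\int_{\Omega_\sigma}h\,dx\ge c$. For $H>N_1$, some $\sigma=O(R^{-H})$ therefore satisfies (1). Fix this $\sigma$.

Outside $\Pi$ we have $|g|\le Cw^2=O(R^{-2H})$. On $\Pi$ we have $|v|\le Ce^{-y}+CR^{N_1-H}$, so the terms $V^2+T$ contribute $O(\omega_*L)$. It remains to compare the contribution of $G_0$ with

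$$\omega_*\int_{-L}^L\int_0^RG_0(y,v_*)\,dy\,ds .$$

After division by $\omega_*$, the errors are as follows:

* Formula (12) costs $O(R^{\gamma-K})$.
* The layer between $\Gamma$ and $\partial\Omega_\sigma$, where $|y|\le CR^{K-N_1}$, costs $O(R^{\gamma+K-N_1})$.
* Replacing $v$ by $v_*$ for $|s|\le L-R$ costs $O(R^{\gamma+N_1-H})$.
* The end zones $\big||s|-L\big|\le R$, and one incomplete period of $v_*$, cost $O(R^{\gamma_0})$.

Here $\gamma$ depends only on $G_0$ and $\ell_4$, while $\gamma_0$ depends only on $\ell_3$ and $G_0$. If $\ell_4$, $K$, $N_1$, $H$ are taken large in this order, all the errors are $O(L)$. Lemma 4.1(c) now gives

$$J(\Omega_\sigma)\le\omega_*(-cRL+CL)+CR^{-2H}.$$

Since $\omega_*\ge R^{-N_2-2K}$, this is negative for large $R$, provided that $2H>N_2+2K$. ■

## 6. Undecidability of optimality

We can now collect the results.

**THEOREM 6.1** *Let $\mathcal S$ be a recursively enumerable set of positive integers, and let $m\ge6$ be an integer. There are a polynomial $g(t;x_1,x_2,u)$ with integer coefficients and positive integers $N,H$ with the following properties. Let $J_\nu$ be the functional with integrand $g(1/\nu;\cdot)$, for $\nu=1,2,\dots$*

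*(i) The difference $g(t;\cdot)-g(0;\cdot)$ is divisible by $(u-u_0)^m$. The disk is stationary for every $J_\nu$. Its second variation does not depend on $\nu$ and satisfies*

$$\delta^{(2)}J_\nu(\rho)\ge\frac12\int_D|x-1|^{2N}\phi^2\,dx>0\qquad(0\ne\rho\in C^3(\Gamma)).$$

*In particular, the conditions of Fujii (1994), Theorem 3.1, hold for every $\nu$.*

*(ii) If $\nu\notin\mathcal S$, then $J_\nu(\Omega)>J_\nu(D)$ for every bounded simply connected domain $\Omega\ne D$, whether or not it satisfies (1).*

*(iii) If $\nu\in\mathcal S$, then $D$ is a $C^m$ limit of analytic domains $\Omega$ that satisfy (1) and have $J_\nu(\Omega)<J_\nu(D)$.*

PROOF. Take (10), multiplied by a positive integer that clears denominators, and put $N=N_2$.

The parameter $t$ occurs only in terms of degree at least $2d+4$ in $w$, which gives the divisibility. So (2) does not depend on $t$. Apply Proposition 5.1 with $t=0$, $\Omega=D$ and $w=\sigma\phi$. Divide by $\sigma^2$ and let $\sigma\to0$. This proves (i).

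For (ii), extend the state $u$ by zero and apply Proposition 5.1 to $w=u-u_0$. We get $J_\nu(\Omega)\ge0=J_\nu(D)$. Equality forces $u=u_0$ in $\Omega$. Then $\partial\Omega\subset\Gamma$, and hence $\Omega=D$.

Statement (iii) is Proposition 5.2. ■

**COROLLARY 6.1** *Fix $m\ge6$. For a suitable $H$, there is no algorithm that takes a polynomial cost with rational coefficients and has both of these properties:*

*(a) it accepts only costs for which $D$ is a $C^m$ local minimum under (1);*

*(b) it accepts every cost for which $D$ is the unique minimizer among bounded simply connected domains.*

*This is so even if the algorithm may run forever on the costs it does not accept, and even if the inputs have bounded degree and satisfy Fujii's conditions. The same holds without the constraint, and with Fujii's distance in place of $C^m$.*

PROOF. Take $\mathcal S$ recursively enumerable but not recursive. On the inputs $g(1/\nu;\cdot)$, such an algorithm would accept exactly the $\nu\notin\mathcal S$. The complement of $\mathcal S$ would then be recursively enumerable, so $\mathcal S$ would be recursive. ■

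The simplest choice of $P$ already shows the mechanism.

**EXAMPLE 6.1** *Let $P=\nu-a_1^2$, so that $\mathcal S$ is the set of squares. If $\nu$ is not a square, the disk is the unique minimizer of $J_\nu$ among bounded simply connected domains. If $\nu=a^2$, it is beaten by domains with a small wave packet on the boundary near $x=1$. One envelope of the packet is $\sin s$. Another is $\sin as/\sin s$, which is bounded because $a$ is an integer. The first and second variations are the same in the two cases. In particular, $J_1$ is a counterexample with polynomial data to Theorem 3.1 of Fujii (1994).*

## 7. Concluding remarks

Corollary 6.1 is not restricted to conditions of second order. It applies to any criterion whose validity for a given problem has a finite certificate that can be checked mechanically, such as a formal proof in a fixed sound theory. It does not conflict with the results of Dambrine and Lamboley (2019), because the form (2) is compact on $L^2(\Gamma)$ and so is not coercive there.

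The polynomial $g$ depends on $m$, and its degree is very large. We make no claim about the $C^\infty$ topology. The vanishing of $h$ at $x=1$ was used to restore the constraint at negligible cost. Whether the theorem holds for the torsion problem with $h\equiv1$ is left open.
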